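\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xb}{\bar{X}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{Informational Confidence Bounds for Self-Normalized Averages by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Garivier's deviation inequality for self-normalized averages. The peeling argument is replaced by a telescoping sum, which needs no slices, no tuning parameter and no regularity of the rate function. The factor $2e\lceil\delta\log n\rceil$ improves to $2(1+\delta\log n)$, and the one-sided version of the new bound is asymptotically sharp. Consequences for estimation from a random number of observations are listed.
\end{abstract}

\section{Introduction}
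When the size of a sample depends on the data, a confidence interval should be valid for all possible sizes at once. This note simplifies the proof of a standard inequality of that kind, the main theorem of~\cite{G13}.

\subsection{Motivating Examples}
\subsubsection{Bandit Problems}
The KL-UCB algorithm~\cite{GC11,MMS11} plays the arm whose upper confidence bound is largest. How often an arm has been played is thus a function of its own rewards, and the Chernoff bound for a fixed sample size cannot be applied as it stands.

\subsubsection{Context Tree Estimation}
To estimate the memory of a Markov source, one compares the empirical transition probabilities from various contexts~\cite{GL11}. The number of visits to a context depends on the very transitions that are being counted, so the same difficulty arises.

\subsection{Self-Normalized Processes}
A union bound over the sample sizes $1,\dots,n$ costs a factor $n$. Two methods are commonly used to reduce this cost.

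The first is \emph{peeling}, on which the proofs in~\cite{G13,GC11,GL11} and the simplified proof of~\cite[Lemma~2]{MMS11} rest. It is extended to curved boundaries in~\cite{HRMS21,SRR21}. Its shortest form known to us begins by proving a maximal Chernoff inequality, as in~\cite{MG17}. One then cuts time into geometric slices, weakens the threshold to a constant on each slice, and adds up the bounds. It remains to tune the ratio of the slices, to count them, and to treat separately the small thresholds for which the tuned ratio is not admissible.

The second is the \emph{method of mixtures}~\cite{R70,HRMS21,KK21}, in which one chooses a prior on exponential supermartingales and bounds their average from below.

Our proof shares with both methods the optional stopping of the usual exponential supermartingale. This takes the same work as the maximal inequality. All the later steps of peeling are then replaced by a one-line recursion on the law of the first crossing time.

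The argument has two relatives. Since it adds up optional stopping inequalities with positive weights, it can be read as a discrete mixture, although no prior has to be chosen or estimated. The telescoping is akin to Barndorff-Nielsen's bound on a union of events $A_t$ through the differences $A_t\setminus A_{t+1}$, used for sample extremes in~\cite{BN61}. To our knowledge, the recursion below and the resulting bounds for averages are new.

\subsection{Informational Confidence Bounds}
Let $\Xb_t$ be the average of $t$ observations and let $I$ be their Cram\'er rate function. Theorem~1 of~\cite{G13} states that, for all $\delta>0$,
\begin{equation}\label{eq:G}
P\big(\exists t\leq n: tI(\Xb_t)\geq\delta\big)\leq 2e\lceil\delta\log n\rceil e^{-\delta}.
\end{equation}
Here $n\geq2$ is implicit, as the right-hand side vanishes for $n=1$.

Section~\ref{sec:dev} proves a stronger inequality, Theorem~\ref{th:main}. The whole proof is in Section~\ref{sec:proof}, and nothing after it is needed for~\eqref{eq:G}. Theorem~\ref{th:general} extends the bound to other boundaries, and Theorem~\ref{th:sharp} shows that it is sharp in the one-sided case. Section~\ref{sec:est} turns to estimation. The log-concave and discounted variants stated in~\cite{G13} are not considered here.

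\section{Self-Normalized Deviation Inequalities}\label{sec:dev}
Let $(X_t)_{t\geq1}$ be real random variables adapted to a filtration $(\mathcal F_t)_{t\geq0}$. Put $S_0=0$, $S_t=X_1+\dots+X_t$ and $\Xb_t=S_t/t$. Our only assumption is that, for some nonempty set $\Lambda\subset\R$ and some function $\phi:\Lambda\to\R$,
\begin{equation}\label{eq:mgf}
\E\big[e^{\lambda X_t}\,\big|\,\mathcal F_{t-1}\big]\leq e^{\phi(\lambda)}
\qquad(\lambda\in\Lambda,\ t\geq1).
\end{equation}
Hence $W^\lambda_t=\exp(\lambda S_t-t\phi(\lambda))$ is a positive supermartingale with $W_0^\lambda=1$. Define
\[
I(x)=\sup_{\lambda\in\Lambda}\{\lambda x-\phi(\lambda)\}.
\]
In~\cite{G13}, $\Lambda$ is an open interval around $0$, the function $\phi$ is smooth and convex, and $I(x)$ is written $I(x;\mu)$, where $\mu$ is the common mean. We write $\E[Z;B]$ for the expectation of $Z$ restricted to the event $B$.

\begin{theorem}\label{th:main}
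For all $n\geq1$ and $\delta>0$,
\[
P\big(\exists t\leq n: tI(\Xb_t)\geq\delta\big)\leq 2(1+\delta\log n)\,e^{-\delta}.
\]
\end{theorem}

This implies~\eqref{eq:G} for all $n\geq2$ and $\delta>0$, because $1+x\leq2\lceil x\rceil\leq e\lceil x\rceil$ for $x>0$.

\subsection{Short Proof of Theorem~\ref{th:main}}\label{sec:proof}
The bound is continuous in $\delta$, so it suffices to prove it with $>\delta$ in place of $\geq\delta$. Let $u_t=\delta/t$, let $\tau=\inf\{t\geq1: I(\Xb_t)>u_t\}$, and set
\[
p_t=P(\tau=t),\qquad q_t=\sum_{s=1}^t e^{-(t-s)u_t}\,p_s .
\]

\emph{Step 1: optional stopping.}
Fix $t$, and for $\lambda\in\Lambda$ let $H_\lambda=\{x:\lambda x-\phi(\lambda)>u_t\}$. Then
\begin{equation}\label{eq:stop}
\E\big[e^{\tau u_t};\ \tau\leq t,\ \Xb_\tau\in H_\lambda\big]
\leq\E\big[W^\lambda_{\tau\wedge t}\big]\leq1 .
\end{equation}
The sets $H_\lambda$ with $\lambda>0$ are nested open half-lines, so by monotone convergence the bound~$1$ also holds with their union in place of $H_\lambda$. The same is true for $\lambda<0$. The value $\lambda=0$ contributes nothing, since~\eqref{eq:mgf} forces $\phi(0)\geq0$. On $\{\tau\leq t\}$ we have $I(\Xb_\tau)>u_\tau\geq u_t$, so $\Xb_\tau$ lies in one of the two unions. Therefore
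\begin{equation}\label{eq:q}
q_t=e^{-tu_t}\,\E\big[e^{\tau u_t};\ \tau\leq t\big]\leq 2e^{-tu_t}.
\end{equation}

\emph{Step 2: telescoping.}
For $t\geq2$ we have $u_t\leq u_{t-1}$, and a term-by-term comparison gives
\begin{equation}\label{eq:rec}
q_t\geq p_t+e^{-u_t}q_{t-1}\geq p_t+q_{t-1}-u_tq_{t-1}.
\end{equation}
Summing over $t$, and using $q_1=p_1$ and~\eqref{eq:q}, we get
\[
P(\tau\leq n)\leq q_n+\sum_{t=2}^n u_tq_{t-1}
\leq 2e^{-\delta}\Big(1+\sum_{t=2}^n\frac{\delta}{t}\Big).
\]
As $\sum_{t=2}^n1/t\leq\log n$, the proof is complete.\hfill$\blacksquare$

\medskip
The last display explains the cost of uniformity in time. The union bound pays $2e^{-\delta}$ for every sample size, whereas size $t$ needs only $\delta/t$ times that amount.

\subsection{Improvements and Variants}
The form of $u_t$ was used only in the final evaluation. Everything before it holds for any nonincreasing boundary.

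\begin{theorem}\label{th:general}
Let $u:[1,\infty)\to(0,\infty)$ be nonincreasing, and write $u_t=u(t)$. For all $n\geq1$,
\begin{multline*}
P\big(\exists t\leq n: I(\Xb_t)\geq u_t\big)\\
\leq 2e^{-nu_n}+2\sum_{t=1}^{n-1}\big(1-e^{-u_{t+1}}\big)e^{-tu_t}.
\end{multline*}
If moreover $s\,u(s)\to\infty$ as $s\to\infty$, then
\[
P\big(\exists t\geq1: I(\Xb_t)\geq u_t\big)\leq 2\int_1^\infty u(s)e^{-su(s)}\,ds .
\]
\end{theorem}

\begin{IEEEproof}
Summing the first inequality of~\eqref{eq:rec} and using~\eqref{eq:q} gives the first claim for strict crossings. Apply this to $\theta u$ and let $\theta\uparrow1$ to remove the strictness.

For $s\in[t,t+1]$, monotonicity gives $su(s)\leq tu_t+\int_t^s u$. Hence
\begin{align*}
\int_t^{t+1}u(s)e^{-su(s)}\,ds
&\geq e^{-tu_t}\Big(1-e^{-\int_t^{t+1}u}\Big)\\
&\geq e^{-tu_t}\big(1-e^{-u_{t+1}}\big).
\end{align*}
The second claim follows on letting $n\to\infty$.
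\end{IEEEproof}

For example, $u(s)=(\delta+c\log\log(es))/s$ is nonincreasing when $1<c\leq\delta$. The substitution $y=\log(es)$ then yields an iterated logarithm bound of the same type as~\cite[Theorem~3]{G13}:
\begin{multline*}
P\big(\exists t\geq1: tI(\Xb_t)\geq\delta+c\log\log(et)\big)\\
\leq 2\Big(\frac{\delta}{c-1}+\frac{c}{(c-1)^2}\Big)e^{-\delta}.
\end{multline*}

If $\Lambda\subset(0,\infty)$, only upward deviations are counted and only one union appears in Step~1. The bound of Theorem~\ref{th:main} then becomes $(1+\delta\log n)e^{-\delta}$, and its leading constant cannot be lowered. The example showing this is suggested by the integral in Theorem~\ref{th:general}, which has the form of the Robbins--Siegmund test for sample minima~\cite{RS72}. We choose a law for which the average is governed by the smallest observation.

\begin{theorem}\label{th:sharp}
For $n\geq2$ and $\delta>0$, let $\pi(n,\delta)$ be the supremum of $P(\exists t\leq n: tI(\Xb_t)\geq\delta)$ over all i.i.d.\ sequences with finite support, where $\phi$ is the exact log-moment generating function on $\Lambda=(0,\infty)$. Then
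\[
\pi(n,\delta)\geq\rho(\delta)\,\delta e^{-\delta}\log\frac{n+\delta}{1+\delta},
\]
where $\rho(\delta)=1-4/\delta-\delta e^{-\delta/2}\log n$. In particular, if $n=\lceil e^\delta\rceil$ and $\delta\to\infty$, then
\[
\pi(n,\delta)\sim(1+\delta\log n)e^{-\delta}.
\]
\end{theorem}

\begin{IEEEproof}
We may assume $\rho(\delta)>0$. Fix $d>\delta$ with $\rho(d)>0$, and let $Y_1,Y_2,\dots$ be independent standard exponential variables. Let $J_i$ be the least $t\in\{1,\dots,n\}$ with $Y_i\geq d/t$, or $n+1$ if there is none. For $K>1$ and $t\leq n$, put
\[
X_i=-K^{J_i},\qquad x_t=-K^t,\qquad\lambda_t=K^{-t-1/2}.
\]
As $K\to\infty$, the variable $\lambda_t(X_1-x_t)$ tends to $0$ if $J_1\leq t$ and to $-\infty$ otherwise. Since $P(J_1\leq t)=e^{-d/t}$,
\[
\lambda_tx_t-\phi(\lambda_t)=-\log\E\big[e^{\lambda_t(X_1-x_t)}\big]\longrightarrow d/t .
\]
Fix $K$ so large that the left-hand side exceeds $\delta/t$ for all $t\leq n$, and let $m_t=\min_{i\leq t}Y_i$. Then $m_t\geq d/t$ implies $\Xb_t\geq x_t$, and so $tI(\Xb_t)\geq\delta$. It is thus enough to bound from below the probability of the union of the events
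\[
U_t=\{d/t\leq m_t<d/(t-1)\},\qquad 2\leq t\leq n.
\]
We have $P(U_t)=e^{-d}(1-e^{-d/(t-1)})\geq de^{-d}/(t-1+d)$, whence
\[
\sum_{t=2}^nP(U_t)\geq de^{-d}\log\frac{n+d}{1+d}.
\]

Let $t=s+k$ with $k\geq1$. On $U_s\cap U_t$ we have $m_t<m_s$, so $m_t=\min(Y_{s+1},\dots,Y_t)$. By independence,
\[
P(U_t\mid U_s)\leq e^{-kd/t}-e^{-kd/(t-1)}\leq\frac{kd\,e^{-kd/t}}{t(t-1)}.
\]
For $t\leq2s$ this is at most $kds^{-2}e^{-kd/(2s)}$. These terms sum to at most $4/d$, because $\sum_{k\geq1}ke^{-ak}=(2\sinh(a/2))^{-2}\leq a^{-2}$. For $t>2s$ it is at most $de^{-d/2}/(t-1)$, and these terms sum to at most $de^{-d/2}\log n$. Bonferroni's inequality now gives
\[
P\Big(\bigcup_{t=2}^nU_t\Big)\geq\rho(d)\sum_{t=2}^nP(U_t).
\]
Letting $d\downarrow\delta$ proves the lower bound. The asymptotic statement follows by comparison with the one-sided upper bound.
\end{IEEEproof}

Enlarging $\Lambda$ to $\R$ can only increase $I$. In the same regime, the two-sided bound of Theorem~\ref{th:main} is therefore optimal up to a factor $2+o(1)$.

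\subsection{Self-Normalized Form}
Suppose that $X_m$ is observed only when $\varepsilon_m=1$, where $\varepsilon_m\in\{0,1\}$ is $\mathcal F_{m-1}$-measurable. Put
\[
N(m)=\sum_{i=1}^m\varepsilon_i,\qquad S(m)=\sum_{i=1}^m\varepsilon_iX_i,
\]
and $\Xb(m)=S(m)/N(m)$ when $N(m)\geq1$. Then
\begin{multline}\label{eq:self}
P\big(\exists m\leq n: N(m)\geq1,\ N(m)I(\Xb(m))\geq\delta\big)\\
\leq2(1+\delta\log n)e^{-\delta}.
\end{multline}

To see this, let $\sigma$ be the first $m\leq n$ with $N(m)\geq1$ and $N(m)I(\Xb(m))>\delta$, and let $\tau=N(\sigma)$. Set $\sigma=\tau=\infty$ if there is no such $m$. Stopping the supermartingale $\exp(\lambda S(m)-N(m)\phi(\lambda))$ at $\sigma\wedge n$ gives the bound~\eqref{eq:stop} with $\Xb(\sigma)$ in place of $\Xb_\tau$. The rest of the proof is unchanged.

\section{Application to Estimation}\label{sec:est}
The confidence sets of~\cite{G13} inherit the improved constant. Write $I(\cdot\,;\mu)$ for the rate function attached to the mean $\mu$, and choose $\delta$ with $2(1+\delta\log n)e^{-\delta}\leq\alpha$. By Theorem~\ref{th:main}, with probability at least $1-\alpha$ the true mean belongs to all the sets
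\[
\{\mu: tI(\Xb_t;\mu)\leq\delta\},\qquad 1\leq t\leq n.
\]
Inequality~\eqref{eq:self} gives the same guarantee under adaptive sampling.

\subsection{Exponential Families and Bounded Variables}
For i.i.d.\ observations with density $e^{\theta x-b(\theta)}$ relative to a fixed measure, where $\theta$ lies in an open interval $\Theta$, take $\Lambda=\Theta-\theta$ and $\phi(\lambda)=b(\theta+\lambda)-b(\theta)$. Then $I(b'(\beta))=\KL(P_\beta;P_\theta)$ for $\beta\in\Theta$, so the sets above are Kullback--Leibler neighborhoods of the maximum likelihood estimate whenever it exists.

For independent $[0,1]$-valued observations with mean $\mu$, convexity of the exponential gives~\eqref{eq:mgf} with $\phi(\lambda)=\log(1-\mu+\mu e^\lambda)$, as in~\cite{H63}. The rate function is the Bernoulli divergence $\kl(\cdot,\mu)$, and
\begin{equation}\label{eq:kl}
P\big(\exists t\leq n: t\kl(\Xb_t,\mu)\geq\delta\big)\leq2(1+\delta\log n)e^{-\delta}.
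\end{equation}

\subsection{Multinomial Distributions}
Let $\hat P_t$ be the empirical law of $t$ independent draws from a law $Q$ on a finite set $A$. As observed in~\cite{G13},
\[
\KL(\hat P_t;Q)\leq\sum_{a\in A}\kl\big(\hat P_t(a),Q(a)\big).
\]
Indeed, apply $x\log(x/y)\geq x-y$ to $x=1-\hat P_t(a)$ and $y=1-Q(a)$, and sum over $a$. Using~\eqref{eq:kl} at level $\delta/|A|$ for each letter, we obtain
\begin{multline*}
P\big(\exists t\leq n: t\KL(\hat P_t;Q)\geq\delta\big)\\
\leq2\big(|A|+\delta\log n\big)e^{-\delta/|A|},
\end{multline*}
which is the corresponding bound of~\cite{G13} divided by $e$.

\end{document}
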